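# THE COST OF A MINIMUM AT ALL SCALES: A SHARP NOISE THRESHOLD IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how many function evaluations are needed to compute a minimum at all scales, the goal of the implicit filtering algorithm of Gilmore and Kelley. As in their work, the objective is a smooth function with error bound constant $c_0$, plus a perturbation of amplitude $M_\phi$ that decays quadratically near the minimizer. We fix the dimension $N$, take $c_0\le 1$, and use centered differences on the unit cube, with dyadic scales that end at a value $h$ not below the noise floor. The cost is $O(\log(1/h))$ if $M_\phi<c_0/2$, is $\Theta(h^{-2N/(N+2)})$ if $M_\phi=c_0/2$, and, for $N\ge2$, is $\Theta(h^{-2})$ if $M_\phi>c_0/2$. The lower bounds hold for all randomized algorithms and for $C^\infty$ perturbations. In one variable the same threshold governs a stencil version of the problem, whose deterministic and randomized exponents we also determine.

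**Key words.** implicit filtering, minimum at all scales, evaluation complexity, local search

**AMS subject classifications.** 65K05, 68Q17, 90C56

## 1. Introduction

In this paper we ask how far the hypotheses of Gilmore and Kelley [6] can be relaxed, if any algorithm may take the place of theirs. Implicit filtering runs a finite difference projected gradient method with a decreasing sequence of difference steps, called scales. Its goal is a *minimum at all scales*, a point that the method leaves unchanged whichever scale is used.

The objective in [6] is $\hat f=f+\phi$. The projected gradient of the smooth part $f$ has norm at least $c_0\|x-x^*\|$, and
$$|\phi(x)|\le M_\phi\max\{\|x-x^*\|^2,e_-^2\}.$$
Theorem 4.2 of [6] states that, for suitable parameters, one pass through the scales reaches the goal if $M_\phi$ is small and the last scale $h$ is at least $e_-$. We find the price of dropping each of these two conditions.

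The table gives the cost for fixed $N$ and $e_-\le h$, in the setting of § 2.

| | $M_\phi<c_0/2$ | $M_\phi=c_0/2$ | $M_\phi>c_0/2$ |
|---|---|---|---|
| Definition of [6], deterministic or randomized | $O(\log(1/h))$ | $\Theta(h^{-2N/(N+2)})$ | $\Theta(h^{-\min(N,2)})$ |
| Stencil version, $N=1$, deterministic | $O(\log(1/h))$ | $h^{-1/2}$ | $h^{-1}$ |
| Stencil version, $N=1$, randomized | $O(\log(1/h))$ | $h^{-2/5}$ | $h^{-1/2}$ |

The powers in the last two rows are sharp up to logarithmic factors. For $N=1$, the upper bound in the top right entry needs a large termination tolerance, as is also assumed in [6]. We show in addition that, for $0<M_\phi<c_0/2$, continuing the scales far below $e_-$ costs on the order of $(e_-/h)^2$ further evaluations.

When $M_\phi\ge c_0/2$ the perturbation can cancel $f$, so $x^*$ cannot be identified. This alone does not make our problem hard. A minimum at all scales always exists, and if $f$ is cancelled then every point is one. A lower bound has to hide all such points, including those at which the line search merely fails.

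We specify the problem in § 2 and prove the upper bounds in § 3. In § 4 we derive the lower bounds from a technical result, which is proved in § 6. The stencil version is treated in § 5.

We know of no earlier lower bound for minima at all scales. The closest work concerns $\epsilon$-stationary points of smooth functions on a cube. Vavasis [13] obtained $O(\epsilon^{-2N/(N+2)})$ by starting a descent method from the best point of a grid, and we use his idea when $M_\phi=c_0/2$. For smooth functions his bound is not sharp in low dimension. The cost is logarithmic in one variable [3] and of order $\epsilon^{-1/2}$ in two [7]; see [15] for a recent account. Here his exponent is exact at the threshold in every dimension, even with randomization, and is exceeded above the threshold.

Hiding a long descending path is a standard device in discrete local search [1], [2], [10]. A discrete chain of hidden addresses, like the one we use in § 6, appears in [5, § 3.2.2]. The new point in § 6 is to encode such a chain in the difference gradients of a smooth function without creating any other point that resists every scale. For this we need three scales that work together.

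## 2. Specification of the Problem

As in the implementation described in [6], we take $\Omega=[0,1]^N$ and the scales $2^{-1},\dots,2^{-m}$. We write $h=2^{-m}$ and use $H$ for a general scale. The difference gradient $\nabla_H$ is centered, except that a component whose stencil would leave $\Omega$ is replaced by the one-sided difference into $\Omega$. With $\mathcal P$ the projection onto $\Omega$, set
$$x(\alpha,H)=\mathcal P(x-\alpha\nabla_H\hat f(x)).$$
Fix $\bar\tau>0$, $\sigma\in(0,1/4)$, $\beta\in(0,1)$, and $\bar\alpha\in(0,1]$.

**DEFINITION 2.1.** *The scale $H$ moves $x$ if $\|x-x(1,H)\|>\bar\tau H$ and*
$$\hat f(x)-\hat f(x(\alpha,H))\ge\sigma\|x-x(\alpha,H)\|^2/\alpha$$
*for some $\alpha\in\{1,\beta,\beta^2,\dots\}$ with $\alpha\ge\bar\alpha$. A point that no scale moves is a minimum at all scales.*

This is Definition 2.1 of [6] with $\tau(H)=\bar\tau H$, because their routine `projgrad` changes $x$ exactly when $H$ moves $x$. Since $\|x-x(\alpha,H)\|\ge\alpha\|x-x(1,H)\|$, a move lowers $\hat f$ by at least $\sigma\bar\alpha\bar\tau^2H^2$.

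**ASSUMPTION 2.1.** *$\hat f=f+\phi$, the gradient of $f$ is $L$-Lipschitz, $x^*$ minimizes $f$ on $\Omega$, and for all $x\in\Omega$, with $e=\|x-x^*\|$,*
$$\|x-\mathcal P(x-\nabla f(x))\|\ge c_0e,\qquad |\phi(x)|\le M_\phi\max\{e^2,e_-^2\}.$$

This is Assumption 3.1 of [6], whose condition on the accuracy of differences follows from the Lipschitz bound. We take $0<c_0\le1\le L$ and $0\le e_-\le1/2$. The restriction on $c_0$ and $L$ is used only in the lower bounds. It makes $c_0e^2/2$ and $e^2/2$ admissible choices of $f$ for every $x^*\in\Omega$.

An algorithm knows all the parameters and evaluates $\hat f$ at adaptively chosen points of $\Omega$. The *deterministic cost* is the least number of evaluations with which some algorithm returns a minimum at all scales for every $\hat f$ satisfying Assumption 2.1. For the *randomized cost* we require success with probability $2/3$ for every such $\hat f$.

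Constants $c,C>0$, and those implied by $O$ and $\Theta$, may depend on $N$ and the other parameters, but not on $h$ or $e_-$. We always take $m$ sufficiently large.

## 3. Minima at All Scales: Upper Bounds

Our algorithms first search a grid and then call the following routine. It tries the scales from fine to coarse, in the opposite order to [6].

**ALGORITHM 3.1.** *Algorithm* `descend`$(\hat f,x)$

1. Test $H=h,2h,4h,\dots,1/2$ in turn until one of them moves $x$.
2. If none does, return $x$. Otherwise make the move and go to step 1.

The next lemma is a sufficient decrease count of the kind used in [14].

**LEMMA 3.1.** *If $\hat f(x)-\inf\hat f\le\Delta$, then* `descend` *returns a minimum at all scales after $O(m+\Delta/h^2)$ evaluations.*

*Proof.* A pass that ends with a move at scale $2^jh$ costs $O(j+1)$ evaluations. It lowers $\hat f$ by at least $c4^jh^2\ge c(j+1)h^2$. The last pass costs $O(m)$. $\square$

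Let $f^*=f(x^*)$, and for $s=1,1/2,1/4,\dots$ let $\Gamma_s=\Omega\cap s\mathbb Z^N$. The first part of the next lemma is a form of the known implication from error bounds to quadratic growth; compare [4].

**LEMMA 3.2.** *Let Assumption 2.1 hold. Then*
$$\hat f(x)\ge f^*+(c_0/2-M_\phi)e^2-M_\phi e_-^2. \tag{3.1}$$
*A point $y_s$ of $\Gamma_s$ nearest to $x^*$ satisfies*
$$\hat f(y_s)\le f^*+C\max(s,e_-)^2. \tag{3.2}$$

*Proof.* Let $0<\nu<c_0$ and let $y$ minimize $F=f-\nu e^2/2$ on $\Omega$. Then $y=\mathcal P(y-\nabla F(y))$. As $\mathcal P$ is nonexpansive,
$$c_0\|y-x^*\|\le\|y-\mathcal P(y-\nabla f(y))\|\le\nu\|y-x^*\|,$$
so $y=x^*$. Letting $\nu\to c_0$ gives $f\ge f^*+c_0e^2/2$, and (3.1) follows.

For each $i$, either $\partial_if(x^*)=0$, or the $i$th component of $x^*$ is $0$ or $1$ and agrees with that of $y_s$. Hence $\nabla f(x^*)^T(y_s-x^*)=0$, and $f(y_s)\le f^*+LNs^2/8$. This gives (3.2). $\square$

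**THEOREM 3.3.** *The deterministic cost has the following bounds.*

1. *If $M_\phi<c_0/2$, it is $O(m+(e_-/h)^2)$.*
2. *If $M_\phi=c_0/2$ and $e_-\le h$, it is $O(h^{-2N/(N+2)})$.*
3. *For every $M_\phi$, it is $O(h^{-2})$.*
4. *If $N=1$, $e_-\le h$, and $\bar\tau\ge1+2L+5M_\phi$, it is $O(h^{-1})$.*

*Proof.* For part 1 we refine grids, much as in [11]. Let $s_0$ be the least scale not below $\max(h,e_-)$. For $s=1,1/2,\dots,s_0$ we find a point $x_s$ with $\hat f(x_s)\le\hat f(y_s)$. For $s=1$ we take the best vertex. Given $x_s$, (3.1) and (3.2) show that $\|x_s-x^*\|\le Cs$. So $y_{s/2}$ is one of $O(1)$ known points of $\Gamma_{s/2}$ near $x_s$, and we let $x_{s/2}$ be the best of them. After $O(m)$ evaluations we apply Lemma 3.1 with $\Delta=Cs_0^2$.

For part 2, start `descend` from the best point of $\Gamma_s$, where $s\ge h$ is of order $h^{2/(N+2)}$. By Lemma 3.2 we may take $\Delta=Cs^2$, so the cost is $O(s^{-N}+m+s^2/h^2)$. For part 3, start from the best vertex, for which $\Delta=O(1)$.

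For part 4, let $y=y_h$. The stencil of $y$ at scale $H$ lies within $3H/2$ of $x^*$, and so
$$|\nabla_H\hat f(y)-f'(x^*)|\le\tfrac32LH+\tfrac92M_\phi H.$$
Since $x^*=\mathcal P(x^*-f'(x^*))$, for every $H$ we have
$$|y-y(1,H)|\le2|y-x^*|+|\nabla_H\hat f(y)-f'(x^*)|\le\bar\tau H.$$
Stencils of points of $\Gamma_h$ lie in $\Gamma_h$. We can therefore find a point with this property by evaluating $\hat f$ on $\Gamma_h$. $\square$

## 4. Complexity Results

In this section we show that the powers in Theorem 3.3 cannot be reduced. In all remaining proofs we divide lengths by $h$ and function values by $h^2$. The cube then has side $n=2^m$, the scales are $1,2,\dots,n/2$, and $e_-$ becomes $e_-/h$. No other parameter changes.

Given two scales $H_1$ and $H_2$, we append an *audit* to an algorithm. The audit evaluates the objective at the output $x$ and, for each $H\in\{1,H_1,H_2\}$, at the stencil of $x$ and at $x(1,H)$. This takes at most $6N+4$ evaluations. The audit *rejects* if one of the three scales moves $x$ with $\alpha=1$. In that case the algorithm fails on every objective that has the same values at the evaluated points.

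The following result is proved in § 6.

**THEOREM 4.1.** *There are powers of two $H_1,H_2$ and a constant $C_*$, depending only on $N$ and $\bar\tau$, for which the following holds. For all large $m$ and all $Q\ge1$ there are random $C^\infty$ functions $g_0$ and $g$ on the cube, and a partition of the cube into cells of diameter at most $C_*$, such that*
$$\left|g_0(x)-\tfrac12\|x-x_c\|^2\right|\le C_*Q,\qquad |g(x)|\le C_*Q,$$
*where $x_c$ is the center of the cube. Every deterministic algorithm that makes at most $Q$ evaluations, its audit included, has these two properties.*

1. *On $g_0$, with probability at least $9/10$, the audit rejects.*
2. *On $g$, with probability at least $9/10$, the audit rejects and $|g(x)|\le C_*Q_\kappa$ at every evaluated point $x$. Here $Q_\kappa$ is the number of evaluations in the cell $\kappa$ that contains $x$.*

To obtain the main result, we flatten $g$ near a random point and let that point be $x^*$.

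**THEOREM 4.2.** *Let $e_-\le h$. The deterministic and randomized costs are both*

1. *$\Theta(h^{-2N/(N+2)})$ if $M_\phi=c_0/2$;*
2. *$\Theta(h^{-2})$ if $M_\phi>c_0/2$ and $N\ge2$;*
3. *$\Theta(h^{-1})$ if $M_\phi>c_0/2$, $N=1$, and $\bar\tau\ge1+2L+5M_\phi$.*

*The lower bounds hold for every $\bar\tau>0$, with $f=c_0\|x-x^*\|^2/2$, $e_-=0$, and $\phi\in C^\infty$.*

*Proof.* The upper bounds are in Theorem 3.3. By averaging over the random choices of an algorithm, it suffices to give a random objective on which every audited deterministic algorithm with $Q$ evaluations fails with probability at least $4/5$.

If $M_\phi=c_0/2$, set $G=g+C_*Q\ge0$ and $\epsilon=c_0$. If $M_\phi>c_0/2$, set $G=g$ and $\epsilon=M_\phi-c_0/2$. Adding a known constant to the objective does not affect the audit, so Theorem 4.1 applies to a run on $G$.

Choose $x^*$ uniformly in the cube, independently of $g$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$, and equal to $1$ on $[2,\infty)$. Define
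$$\hat f=G\cdot\theta\!\left(\frac{\epsilon e^2}{\sqrt{G^2+1}}\right),\qquad \phi=\hat f-\frac{c_0}{2}e^2.$$
Then $|\hat f|\le\epsilon e^2$, and in the first case $\hat f\ge0$. In both cases $|\phi|\le M_\phi e^2$, so Assumption 2.1 holds.

The run on $G$ is independent of $x^*$. The run on $\hat f$ is identical to it unless some point $x$ evaluated in the run on $G$ satisfies
$$\epsilon\|x-x^*\|^2<2\sqrt{G(x)^2+1}. \tag{4.1}$$
Condition on a function $g$ for which the event in part 2 of Theorem 4.1 occurs.

If $M_\phi=c_0/2$, then (4.1) puts $x^*$ in one of at most $Q$ balls of radius $C\sqrt Q$. This has probability at most $CQ^{1+N/2}/n^N$, which is below $1/10$ when $Q\le cn^{2N/(N+2)}$.

If $M_\phi>c_0/2$, all the evaluations in a cell $\kappa$ are accounted for by one ball of radius $C\sqrt{Q_\kappa}$. The probability is then at most
$$Cn^{-N}\sum_\kappa Q_\kappa^{N/2}\le Cn^{-N}Q^{\max(1,N/2)},$$
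which is below $1/10$ when $Q\le cn^{\min(N,2)}$.

In either case the audit rejects on $\hat f$ with probability at least $4/5$. $\square$

Lemma 3.1 gives the bound $O(h^{-2})$ for any function with values in a fixed bounded interval. Thus, for $N\ge2$ and $M_\phi>c_0/2$, Assumption 2.1 is worth no more than boundedness, as far as the order of the cost is concerned. The perturbations in the proof are smooth, but their derivatives are not bounded uniformly in $h$.

We turn to the condition $h\ge e_-$. It matters however small $M_\phi$ is.

**THEOREM 4.3.** *If $0<M_\phi<c_0/2$, both costs lie between $c(e_-/h)^2-C$ and $C(m+(e_-/h)^2)$.*

*Proof.* The upper bound is in Theorem 3.3. Take $\hat f=g_0$ and $f=\|x-x_c\|^2/2$. Assumption 2.1 holds if $C_*Q\le M_\phi(e_-/h)^2$, and part 1 of Theorem 4.1 gives the lower bound. $\square$

## 5. Stencil Minima in One Variable

Later forms of implicit filtering also leave a scale when no stencil point improves on the center [8], [9]. We show that, for $N=1$, the threshold persists under a rule of this kind, which involves no line search.

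Call $x$ a *stencil minimum at all scales* if
$$\hat f(x\pm H)\ge\hat f(x)-\bar\tau H^2$$
for every scale $H$ and each sign for which $x\pm H\in\Omega$. Lower bounds for this problem also apply to the stricter requirement $\hat f(x\pm H)\ge\hat f(x)$. At any single scale, binary search finds such a point in $O(m)$ evaluations, whatever $\hat f$ may be.

**THEOREM 5.1.** *Let $N=1$ and $e_-\le h$. If $M_\phi<c_0/2$, the cost of a stencil minimum at all scales is $O(m)$. Otherwise it lies between $ch^{-\omega}/m$ and $Cm^2h^{-\omega}$, where*

1. *for $M_\phi=c_0/2$, the deterministic exponent is $\omega=1/2$ and the randomized exponent is $\omega=2/5$;*
2. *for $M_\phi>c_0/2$, these exponents are $1$ and $1/2$.*

The exponents in part 2 are those of local search on a hypercube with $1/h$ vertices [1], [2], [10]. The lower bounds in this section use discontinuous perturbations, as [6] allows.

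A *$(b,\ell)$-path* is an increasing sequence $\pi$ of integers in $[0,\ell)$ that starts at $0$ and whose increments are powers of two not exceeding $b$.

**LEMMA 5.2.** *Let $b=2^j$ and $1\le Q\le b/(32(j+1))$. Consider deterministic procedures that ask at most $Q$ questions of the form "is $v\in\pi$?".*

1. *For each procedure there is a $(b,b)$-path whose last point it never asks about.*
2. *There is a random $(b,b^2)$-path whose last point each procedure asks about with probability at most $1/10$.*

*Proof.* For part 1, let $\delta=1/(4(j+1))$ and let $S$ be the set of integers asked about so far. Call an integer $z$ *free* if
$$|S\cap[z,z+2^i)|\le\delta2^i\quad\text{for }0\le i\le j.$$
A free point is not in $S$. Working from left to right, we can cover the nonfree points by disjoint intervals in which $S$ has density above $\delta$. So there are at most $Q/\delta\le b/8$ nonfree points.

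We maintain a path whose last point $z$ is free, starting with $z=0$. Suppose that a new question enlarges $S$ to $S'$, and that $z$ is not free for $S'$. Take the least $i$ for which at least half of the integers in $[z,z+2^i)$ are free for $S'$. Then $1\le i\le j$.

For $\xi$ uniform in $\{0,\dots,2^i-1\}$, the distinct points among $z+(\xi\bmod2^k)$, $0\le k\le i$, continue the path. The $k$th point is uniform in $[z,z+2^k)$ and $z$ is free for $S$, so the continuation meets $S$ with probability at most $(j+1)\delta=1/4$. Some continuation therefore avoids $S$ and ends at a point that is free for $S'$. We append it.

Each question is answered according to the path after any such extension. Later extensions avoid earlier questions, so the answers remain correct. Each extension lies in an interval $[z,z+2^i)$ in which, by the minimality of $i$, more than a quarter of the integers are nonfree, and they remain so. A subfamily of these intervals has the same union and covers no point more than twice. The union thus contains at most $8Q/\delta\le b$ integers, and the path stays in $[0,b)$. Its last point is free and so was never asked about.

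For part 2, let $\xi_1,\dots,\xi_Q$ be independent and uniform in $\{0,\dots,b-1\}$. Segment $i$ of the path makes one step for each nonzero binary digit of $\xi_i$, advancing by $\xi_i$ in all, and then makes a step of length $b$. The total length is below $2bQ\le b^2$. Any $b$ consecutive integers contain at most $j+1$ points of the path.

Suppose that question $i$ is answered using only the first $i$ segments. The point asked about in question $i$ then depends only on $\xi_1,\dots,\xi_{i-1}$. Given all variables except $\xi_i$, the part of the path from the end of segment $i$ onward is a fixed set translated by $\xi_i$. Question $i$ hits this part with probability at most $(j+1)/b$. If no such hit occurs, all answers are correct and the last point is not asked about. $\square$

*Proof of Theorem 5.1.* We begin with the lower bounds. Let $\lambda=2\bar\tau$, and for a $(b,\ell)$-path $\pi$ and integers $v\ge0$ put
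$$G_\pi(v)=\begin{cases}-\lambda bv,&v\in\pi,\\ \lambda v,&v\notin\pi.\end{cases}$$
Off the path, a unit step to the left lowers $G_\pi$ by at least $\lambda$. On the path, the next step, of length $H\le b$, lowers it by $\lambda bH>\bar\tau H^2$. So only the last point of $\pi$ can be a stencil minimum at all scales.

We append to the algorithm evaluations at its output and at the at most $2m$ stencil points of the output. Suppose that the total $Q$ satisfies the condition of Lemma 5.2. Use part 1 of that lemma, with $\ell=b$, for deterministic algorithms. Use part 2, with $\ell=b^2$, for randomized ones.

For $M_\phi=c_0/2$, set
$$G(x)=G_\pi(\lfloor x\rfloor\bmod\ell)+\lambda b\ell\quad(0\le x<n),\qquad G(n)=\lambda\ell+\lambda b\ell.$$
Then $0\le G\le2\lambda b\ell$. Take $x^*$ uniform in $[0,n]$ and $\hat f=\min(G,c_0e^2)$. Assumption 2.1 holds with $f=c_0e^2/2$. The runs on $G$ and $\hat f$ differ with probability at most $CQ\sqrt{b\ell}/n$. This is below $1/10$ if $b$ is a small multiple of $n^{1/2}$ in the deterministic case, or of $n^{2/5}$ in the randomized case.

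For $M_\phi>c_0/2$, let $\epsilon=M_\phi-c_0/2$ and $G(x)=G_\pi(\lfloor x\rfloor)$. Let $b$ be a small multiple of $n$ in the deterministic case, or of $n^{1/2}$ in the randomized case, so that
$$\ell\le n/4,\qquad\lambda(b\ell+n)\le\epsilon n^2/16.$$
Take $x^*$ uniform in $[n/2,n]$, and let $\hat f(x)$ be the point of $[G(x^*)-\epsilon e^2,\,G(x^*)+\epsilon e^2]$ nearest to $G(x)$. Assumption 2.1 holds with $f=G(x^*)+c_0e^2/2$. On the path $e\ge n/4$, so $\hat f=G$ there. Off the path $|G(x)-G(x^*)|\le\lambda(e+1)$. Hence $\hat f=G$ except within $O(1)$ of $x^*$, and the runs differ with probability at most $CQ/n<1/10$.

In both cases an evaluation of $G$ amounts to at most one question about $\pi$. If the runs agree and the last point is not asked about, the algorithm fails on $\hat f$. This happens for some $x^*$ in the deterministic case, and with probability at least $4/5$ in the randomized case. The cost is therefore at least $cb/m$.

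We now prove the upper bounds. A *move* here is a step of length $H$ that lowers $\hat f$ by more than $\bar\tau H^2$. Lemma 3.1 holds for these moves, so the case $M_\phi<c_0/2$ follows as in Theorem 3.3.

In the other cases we work on $\{0,\dots,n\}$. For part 2, a deterministic algorithm returns the best of these points. A randomized algorithm descends from the best of $O(\sqrt n)$ random points, as in [2]. With probability at least $2/3$ there are at most $\sqrt n$ lower points, and each move costs $O(m)$.

For part 1 we combine sampling with the bisection idea of [10]. By Lemma 3.2, a grid of spacing $s\ge1$ costs $O(n/s)$ evaluations and gives a current point whose value is within $\bar\tau R$ of $\inf\hat f$, where $R=Cs^2$. By the Cauchy–Schwarz inequality, any $i$ consecutive later moves cover a distance of at most $\sqrt{iR}$.

Let $k=0$ in the deterministic case and $k=\lceil R^{1/3}\rceil$ in the randomized case. Put $w=\lceil\sqrt{(k+1)R}\rceil$, and divide $\{0,\dots,n\}$ into blocks of between $w$ and $2w$ consecutive integers. Call a block a *wall* if at most $k$ of its points are lower than the current point. A wall remains a wall. No sequence of moves can pass from one side of a wall to the other, since it would cover a distance above $w$ in at most $k+1$ moves.

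To make a block a wall, we evaluate all its points if $k=0$, and $O(mw/k)$ random points otherwise. We adopt the best of these if it improves on the current point. The randomized version fails with probability at most $2^{-m}$.

We maintain an interval $I$ of blocks that contains the current point and is bordered by walls or by ends of the domain. Initially $I$ is the whole domain. In each round we make the middle block $J$ of $I$ a wall. We then make moves for as long as the current point lies in $J$ or in a bordering wall. There are at most $3k+1$ such moves. If at some point no move exists, we are done. Otherwise we arrive in one of the two parts of $I\setminus J$, and that part replaces $I$.

There are at most $m+1$ rounds. The deterministic cost is $O(n/s+m(s+m))$ and the randomized cost is $O(n/s+m^2s^{2/3})$. We take $s$ to be a power of two of order $n^{1/2}$ or $n^{3/5}$, respectively. $\square$

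## 6. Proof of Theorem 4.1

The proof has three parts. We build a chain of narrow wells near the bottom of a quadratic. We then place an independent chain in each cell of a periodic function. Finally we show that an algorithm is unlikely to skip a link of any chain.

Let $r=2\bar\tau+2$. Choose powers of two
$$H_1>2r+1,\qquad H_2>(\bar\tau+1)H_1+2r+1,$$
and note that $H_1\ge8$. Set $a=(\bar\tau+3)H_2$ and $D=6a^2$. None of these constants depends on $Q$. Let
$$T=Q+1,\qquad K=10Q,\qquad\eta=1/(10KT).$$

Let $u$ be the first coordinate vector, and let $\xi_1,\dots,\xi_T$ be independent and uniform in $\{0,\dots,K-1\}$. With $a_t=a$ for odd $t$ and $a_t=2a$ for even $t$, put
$$\zeta_t=a_t+\frac{(t-1)K+\xi_t}{KT},\qquad z_t=\zeta_tu.$$
Fix a smooth $\chi:\mathbb R^N\to[0,1]$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Define
$$
\begin{aligned}
\psi(x)={}&2H_2\zeta_1\,\chi\!\left(\frac{x+H_2u}{\bar\tau}\right)
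+\sum_{t=1}^{T-1}2H_2\zeta_{t+1}\,\chi\!\left(\frac{x-z_t+H_2u}{2\eta}\right)\\
&-\sum_{t=1}^{T}Dt\,\chi\!\left(\frac{x-z_t}{\eta}\right).
\end{aligned}\tag{6.1}
$$
The negative terms are the wells. The height of each positive term records the position of the next well.

Let $W_t$ be the closed ball of radius $2\eta$ about $z_t$, and let $W_0$ be the closed ball of radius $\bar\tau$ about $0$. For $t\ge1$, *site $t$* is the union of $W_t$ and the closed ball of radius $4\eta$ about $z_t-H_2u$. It contains the supports of the terms of index $t$. Since $8\eta<1/(KT)$, the $KT$ possible sites are pairwise disjoint.

All terms of (6.1) have disjoint supports. These lie in five balls of radius $r$, which we call *clusters*, with centers
$$-H_2u,\quad(a-H_2)u,\quad au,\quad(2a-H_2)u,\quad2au.$$
The centers are at least $H_2$ from one another and from $0$. We have $\psi(0)=0$ and $\psi\le B:=2H_2(2a+1)$. Also $\psi\ge-Dt$ on $W_t$, and $\psi\ge0$ outside $W_1,\dots,W_T$.

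**LEMMA 6.1.** *Let $g_0(x)=\|x\|^2/2+\psi(x)$ on $\mathbb R^N$, with centered differences and no projection. Every $x\notin W_T$ is moved with $\alpha=1$ by one of the scales $1,H_1,H_2$. The move ends at $0$ or at one of the points $z_t$.*

*Proof.* Centered differences are exact for quadratics, so $x(1,H)=-\nabla_H\psi(x)$.

Let $x\in W_t$ with $0\le t<T$, and use the scale $H_2$. Then $\psi(x-H_2u)=2H_2\zeta_{t+1}$. The point $x+H_2u$ is within $r$ of $H_2u$, $(a+H_2)u$, or $(2a+H_2)u$. Each of these is at least $H_2>2r$ from every cluster center. The remaining stencil points are more than $r$ from the first coordinate axis. So $\psi$ vanishes at all stencil points except $x-H_2u$, and $x(1,H_2)=z_{t+1}$.

The length of this step lies between $a-2r>\bar\tau H_2$ and $a+2r\le2a$. As $\zeta_{t+1}\le3a$,
$$g_0(x)-g_0(z_{t+1})\ge D-\tfrac12\zeta_{t+1}^2\ge a^2\ge\sigma\|x-z_{t+1}\|^2.$$

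Now let $x$ lie in none of $W_0,\dots,W_T$. Then $\|x\|>\bar\tau$ and $g_0(x)-g_0(0)\ge\|x\|^2/2$. If the stencil at scale $1$ misses the clusters, then $x(1,1)=0$ and this scale moves $x$.

Otherwise $x$ is within $r+1$ of a cluster center. Its stencil points at scale $H_1$ are at least $H_1-r-1>r$ from that center, and at least $H_2-H_1-r-1>r$ from the others. Hence $x(1,H_1)=0$. Since $\|x\|\ge H_2-r-1>\bar\tau H_1$, the scale $H_1$ moves $x$. $\square$

A periodic function has ridges between its basins, and a symmetric ridge would carry a minimum at all scales. We therefore make the ridges asymmetric. Let $p$ be a large power of two and $q=p/9$. Let $\gamma_0$ be the $p$-periodic function with
$$\gamma_0(y)=\begin{cases}y^2/2,&-4q\le y\le2q,\\2qy-2q^2,&2q\le y\le5q.\end{cases}$$
It takes the value $8q^2$ at both ends of this period and is $4q$-Lipschitz. Choose a smooth $p$-periodic $\gamma$ with $|\gamma-\gamma_0|\le1$ and with $\gamma=\gamma_0$ on $[-3q/2,3q/2]$.

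Translate the cube to $[-4q,n-4q]^N$. For $n\ge p$ it is tiled by the cells $\kappa+[-4q,5q]^N$ with $\kappa\in p\mathbb Z^N\cap[0,n)^N$. Shared boundary points are assigned to cells arbitrarily. With independent copies $\psi_\kappa$ of $\psi$, set
$$g(x)=\sum_{i=1}^N\gamma(x^i)+\sum_\kappa\psi_\kappa(x-\kappa).$$

**LEMMA 6.2.** *If $p$ is large enough in terms of $N$ and $\bar\tau$, then for the objective $g$ every point of the cube outside the sets $\kappa+W_T$ is moved with $\alpha=1$ by one of the scales $1,H_1,H_2$.*

*Proof.* Take $q\ge2(2a+r+H_2)$, and let $x$ lie in the cell $\kappa$. If $\|x-\kappa\|_\infty\le q$, the stencils and moves in Lemma 6.1 stay in the region where $g=g_0(\cdot-\kappa)$, and that lemma applies.

Assume that $\|x-\kappa\|_\infty>q$, and let $H\in\{1,H_1\}$. In the rest of this proof the implied constants do not depend on $q$. The terms $\psi_\kappa$ all vanish at $x$ and on its stencil. Fix a component $y$ of $x-\kappa$, and let $d$ and $d_0$ be the corresponding difference quotients of $\gamma$ and $\gamma_0$. Then $|d-d_0|\le2$ and $-4q\le d_0\le2q$. We claim that the step $-d$ is feasible in this coordinate and that
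$$\gamma(y)-\gamma(y-d)\ge d^2/2-O(q). \tag{6.2}$$

Suppose first that the stencil of $y$ lies in $[-4q,5q]$. This case includes all one-sided differences. On that interval $\gamma_0'(y)=\min(y,2q)$ is $1$-Lipschitz, so $d=\gamma_0'(y)+O(1)$. Thus $y-d$ is within $O(1)$ of $[0,3q]$, and the step stays in the cell. Moreover,
$$\gamma_0(y)-\gamma_0(y-d)\ge\gamma_0'(y)d-d^2/2\ge d^2/2-O(q).$$

Otherwise $|y-y_0|<H$, where $y_0\in\{-4q,5q\}$ separates two cells of the cube. The step has length at most $4q+2$ and so stays in these two cells. We have
$$\gamma_0(y_0)-\gamma_0(y_0-d_0)=\begin{cases}2qd_0,&d_0\ge0,\\4q|d_0|-d_0^2/2,&d_0<0,\end{cases}$$
which is at least $d_0^2/2$. Replacing $y_0,d_0,\gamma_0$ by $y,d,\gamma$ changes both sides by $O(q)$. This proves (6.2).

Now choose a component with $|y|>q$. If the first case holds at scale $1$, then $|d|\ge q-O(1)$ at that scale. If not, then $|y-y_0|<1$, and we use the scale $H_1$. The centered quotient of $\gamma_0$ at $y_0$ is $-q+H_1/4$. Shifting from $y_0$ to $y$ changes it by at most $4q/H_1\le q/2$, so $|d|\ge q/2-O(1)$.

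For large $q$, one of the two scales therefore has $\|\nabla_Hg(x)\|\ge q/3>\bar\tau H$. The projection is inactive. Summing (6.2) over the components and using $\psi\le B$ at the trial point gives, for large $q$,
$$g(x)-g(x(1,H))\ge\tfrac12\|\nabla_Hg(x)\|^2-O(q)-B\ge\tfrac14\|\nabla_Hg(x)\|^2.$$
Since $\sigma<1/4$, this scale moves $x$. $\square$

**LEMMA 6.3.** *Let a deterministic algorithm evaluate $g$ at no more than $Q$ points. With probability at least $9/10$, for every cell and every $j$, the $j$th evaluation in that cell lies in no site of index $t>j$. The same holds for $g_0$, with its whole domain regarded as one cell.*

*Proof.* Consider a modified run in which the $j$th evaluation in a cell is answered with the terms of index $t>j$ deleted from (6.1). That answer depends only on the variables $\xi_1,\dots,\xi_{j+1}$ of the cell.

Disclose each cell's $\xi_1$ at the start, and its $\xi_{j+1}$ after the $j$th point in that cell has been chosen. The next point is always determined by the disclosed variables. The undisclosed variables therefore remain independent and uniform.

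When the $j$th point in a cell is chosen, the variables $\xi_t$ with $t>j$ are undisclosed. The point belongs to at most one of the $KT$ possible sites. So it lies in an actual site of index $t>j$ with conditional probability at most $1/K$. With probability at least $1-Q/K=9/10$ this never happens, and then the modified run is the true run. $\square$

We can now finish the proof of Theorem 4.1. Fix $p$ as in Lemma 6.2. The uniform bounds on $g_0$ and $g$ follow from $-DT\le\psi\le B$ and $|\gamma|\le8q^2+1$.

On the event in Lemma 6.3, every evaluated point in a cell $\kappa$ has $-DQ_\kappa\le\psi_\kappa\le B$, and so $|g|\le C_*Q_\kappa$ there. Since $T>Q$, no evaluated point lies in a set $\kappa+W_T$. The output is an evaluated point, so the audit rejects by Lemma 6.2. This proves part 2.

For part 1, center the cube at $0$. Lemma 6.1 applies when $\|x\|_\infty\le n/2-H_2$. At any other point, for large $n$, the term $\psi$ vanishes at $x$ and on its stencil at scale $1$, and $\nabla_1g_0(x)=x+O(1)$. Then $x(1,1)$ is within $O(1)$ of $0$, and the decrease is at least $\|x\|^2/2-O(1)$. So the scale $1$ moves $x$. Lemma 6.3 again shows that the audit rejects with probability at least $9/10$. $\square$
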